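\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline F}
\newcommand{\vh}{\overline v}
\newcommand{\vl}{\underline v}
\newcommand{\dhi}{\overline d}
\newcommand{\dlo}{\underline d}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}

\title{\Large\bf Screening with advertisements alone:\\ a characterization under independent ad aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform sells a good together with bads, such as advertisements, that earn third-party revenue. The buyer privately knows her value for the good and her nuisance costs. Her value is independent of those costs, bads can be delivered only with the good, and prices are nonnegative. We determine when the platform has no reason to restrict access to the good. Menus whose plans differ only in ad load and price lose no revenue, for every number of bads, nuisance distribution and third-party payment, \emph{if and only if} the inverse hazard rate of the value is finite, nonincreasing and concave between zero and the highest value. Under this condition, with one bad, a constant payment and a smooth positive nuisance density, a one-dimensional test characterizes the optimal menu. If that density is uniform or decreasing exponential, and the payment lies strictly within the range of nuisance costs, a monotone hazard rate already makes a menu of two plans optimal.
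\end{abstract}

\section{Introduction}

An ad-supported service can make its cheap plan less attractive in two ways. It can add advertisements, or it can restrict the service itself through a smaller catalogue or a later release. Both are common. As \citet{IJK} observe, YouTube and X mainly charge for removing ads, while Netflix, Spotify and Peacock vary access as well. When are ads alone enough?

Users differ separately in their value for the service and their dislike of ads, so this is a multidimensional screening problem. \citet{Par} studies it with one bad. That paper gives necessary conditions, and separate sufficient conditions, for three particular menus to be optimal, and leaves several bads for future work. We ask when \emph{every} mechanism can be improved by removing its access restrictions. An example shows the operation involved.

\begin{example}\label{ex:intro}\upshape
The value $v$ is uniform on $[0,1]$, and the nuisance cost $d$ of a full ad load is independently $0.3$ or $0.8$. The platform offers an ad-free plan at price $0.6$ and a free plan with half the catalogue, all carrying ads. The free plan yields utility $(v-d)/2$.

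Users with $d=0.8$ never take the free plan. Users with $d=0.3$ take it when $0.3<v<0.9$ and subscribe when $v>0.9$. On average they obtain surplus $0.125$, see $0.3$ units of ads and pay $0.06$.

Now replace the free plan by the full catalogue with ad load $0.6$ at price $0.32$. Users with $d=0.3$ buy it when $v>0.5$. Their average surplus is still $0.125$ and they still see $0.3$ units of ads, but they pay $0.16$. For users with $d=0.8$ the new plan costs $0.32+0.48>0.6$, so their choices do not change.
\end{example}

The same replacement can be attempted for every nuisance type at once. The difficulty is that a plan built for one group may attract another. We show that this never happens if the inverse hazard rate $(1-F)/f$ of the value is finite, nonincreasing and concave between zero and the highest value. We call this condition CIH. Exponential values satisfy it, as do uniform values starting at zero. Our standing assumptions are that value and nuisance are independent, that ads are shown only with the service, and that users are not paid.

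\paragraph{Contribution.}
Theorem~\ref{th:main} shows that CIH is exactly the condition under which access restrictions are useless for all numbers of bads, nuisance distributions and third-party payments. The nuisance costs may be discrete, multimodal or correlated with one another. When concavity fails, restricting access is strictly profitable for some nearly uniform nuisance distribution with a single bad.

We then solve the case of one bad, a constant payment and a smooth positive nuisance density. Under CIH, Theorem~\ref{th:test} gives necessary and sufficient conditions for any menu of ad loads, finite or not, to be optimal among all mechanisms. Theorem~\ref{th:two} gives conditions on primitives under which two plans suffice, and describes how the menu changes with the payment. The proofs use a rearrangement that preserves all incentive constraints, and do not require a dual solution.

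\subsection{Related Literature}

With one good, a posted price is optimal \citep{Mye,RZ}. With several, lotteries can help even for independent values \citep{HR}. \citet{DDT} characterize optimality through inequalities over multivariate convex test functions. \citet{Par} and \citet{Thi} derive tractable sufficient conditions from that characterization.

The closest structural results are those of \citet{Pav} and \citet{BM}. The latter show that the first of two units, or a base good with one add-on, is sold deterministically. Both assume the condition of \citet{MM} on the joint density. In our notation, its version in \citet{Par} reads $3+vf'(v)/f(v)+(d-k)g'(d)/g(d)\ge0$, where $g$ is the nuisance density and $k$ the third-party payment. It fails for large $k$ if $g$ increases anywhere. CIH involves neither $g$ nor $k$.

\citet{Sato}, \citet{IJK} and \citet{JXF} design advertising menus for one-dimensional types. \citet{Yang} gives conditions under which a wasteful instrument goes unused; our low-payment regime is an elementary instance. Our model is also a model of random participation in the sense of \citet{RS}, to which we return in Section~\ref{sec:rs}. \citet{HKT} obtain a curvature condition and a partial converse for screening on outside options in an assignment problem.

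Two ingredients have antecedents. Replacing a random price by a fixed one under a concavity assumption is familiar; see \citet{DHP}. Concave risk tolerance is the classical condition for a certainty equivalent to be concave \citep{HLP,BT}, and the inverse hazard rate plays that role here. This would cover lotteries between full-access menus, in the spirit of the convexity results of \citet{FKM} and \citet{MZ}. Our Lemma~\ref{lem:key} covers all incentive-compatible mechanisms, which need not be such lotteries.

\medskip
Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:disc} treats extensions and limitations, and Section~\ref{sec:conc} concludes. The Appendix completes the proofs.

\section{A Screening Model with Several Bads}\label{sec:model}

There is one good and there are $n\ge1$ bads. The buyer's type is $(v,d)\in X=[0,\vh)\times[0,\dhi]^n$. An outcome $(q,b,t)$ consists of access $q$ to the good, amounts $b\in\mathbb R^n$ of the bads, and a payment $t$. Access may be a probability, a share of the catalogue, or a common discount factor. The buyer obtains $vq-d\cdot b-t$. The seller obtains $t+\kappa(d)\cdot b$, where the third-party payment $\kappa:[0,\dhi]^n\to\mathbb R^n_+$ is bounded and measurable. An outcome is feasible if
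\begin{equation}\label{eq:feas}
0\le b_j\le q\le1\quad\text{for all }j,\qquad t\ge0 .
\end{equation}
For $n=1$, preferences are those of \citet{Par} with $x=(v,-d)$. The restrictions $b\le q$ and $t\ge0$ are additional. The Good-Only, Ad-Tiered and Single-Bundle Posted Prices of that paper all satisfy them.

The value $v\sim F$ and the nuisance vector $d\sim G$ are independent, and $G$ is arbitrary. The distribution $F$ has finite mean and is carried by $(\vl,\vh)$, where $0\le\vl<\vh\le\infty$. Its density $f$ is continuous and positive there, and we set $f=0$ on $[0,\vl]$. Write
\[
\Fb=1-F,\qquad h=f/\Fb,\qquad m=1/h\in(0,\infty],\qquad S(p)=\E(v-p)_+,\qquad R(p)=p\Fb(p).
\]
The functions $\Fb$, $S$ and $R$ are demand, consumer surplus and revenue at price $p$. They vanish for $p\ge\vh$, including $p=\infty$.

\begin{defn}[Mechanism]
A mechanism is a measurable map from $X$ to feasible outcomes such that each type weakly prefers her outcome to that of every other type (IC) and to $(0,0,0)$ (IR).
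\end{defn}

Imposing IC outside the support is harmless, because additional types can choose from the closure of the menu.

\begin{defn}[Tier Menu]
A tier menu is a mechanism with $q\in\{0,1\}$. An outcome $(1,a,t)$ is a tier with ad load $a$ and price $t$. The full price $p(d)$ is the infimum of $t+d\cdot a$ over the tiers offered.
\end{defn}

In a tier menu, nuisance costs determine which plan the buyer prefers. Her value determines only whether she subscribes, and her utility is $(v-p(d))_+$.

\subsection{The Equivalent Price}

Fix a mechanism with indirect utility $u$. Let $U(d)$, $B(d)$ and $T(d)$ be the expectations of $u$, $b$ and $t$ over $v$. Averaging IC over $v$ gives
\begin{equation}\label{eq:env}
U(d')\ge U(d)-B(d)\cdot(d'-d).
\end{equation}
Thus $U$ is convex and Lipschitz, with $\nabla U=-B$ almost everywhere.

\begin{lemma}\label{lem:cut}
For each $d$ there is a random cutoff $\xi\in[0,\vh]$ such that $q(v,d)=\Pr(\xi\le v)$ for almost all $v$, and
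\[
\E[q\mid d]=\E\Fb(\xi),\qquad U(d)=\E S(\xi),\qquad T(d)+d\cdot B(d)=\E R(\xi).
\]
\end{lemma}

\begin{proof}
IR and \eqref{eq:feas} give $u(0,d)=0$. By IC, $q(\cdot,d)$ is nondecreasing and $u(v,d)=\int_0^vq(y,d)\,dy$. Take the right-continuous version of $q(\cdot,d)$ as the distribution function of $\xi$, with the remaining mass at $\vh$. Then $u=\E(v-\xi)_+$, and $t+d\cdot b=vq-u=\E[\xi\mathbb I_{\{\xi\le v\}}]$ for almost all $v$. Now integrate over $v$.
\end{proof}

The \emph{equivalent price} is the number $p(d)\in[0,\vh]$ with $S(p(d))=U(d)$. For a tier menu it is the full price, capped at $\vh$.

\begin{lemma}\label{lem:jen}
Let $\Phi(x)=\int_x^{\vh}\psi\Fb$, where $\psi$ is nondecreasing on $(0,\vh)$ and $\psi\Fb$ is integrable. If $S(p)=\E S(\xi)$, then $\E\Phi(\xi)\le\Phi(p)$. The inequality is strict if $\psi$ is strictly increasing and $\xi$ is nondegenerate.
\end{lemma}

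\begin{proof}
If $p\in\{0,\vh\}$, then $\xi=p$ almost surely. Otherwise take expectations in $\Phi(\xi)-\Phi(p)\le\psi(p)\,[S(\xi)-S(p)]$.
\end{proof}

Say that $F$ satisfies \emph{MHR} if $h$ is nondecreasing on $(0,\vh)$. Under MHR, Lemma~\ref{lem:jen} applies to $\Fb$, with $\psi=h$, and to $R$, with $\psi(x)=xh(x)-1$. For each $d$ with $p(d)<\vh$, define
\begin{equation}\label{eq:tier}
a(d)=\frac{B(d)}{\Fb(p(d))},\qquad \tau(d)=p(d)-d\cdot a(d).
\end{equation}
Since $B_j(d)\le\E[q\mid d]$, the two lemmas show that under MHR
\begin{equation}\label{eq:ok}
a(d)\in[0,1]^n,\qquad \tau(d)\Fb(p(d))\ge T(d)\ge0 .
\end{equation}
So $(1,a(d),\tau(d))$ is a feasible tier. Offered to group $d$ in isolation, it preserves that group's surplus and ad exposure and weakly raises its payment. This is the replacement made in Example~\ref{ex:intro}.

\section{Results}\label{sec:results}

\begin{defn}
$F$ satisfies {\bf CIH} (concave inverse hazard) if $m$ is finite, nonincreasing and concave on $(0,\vh)$.
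\end{defn}

Equivalently, $\vl=0$, MHR holds, and the virtual value $v-m(v)$ is convex.

\subsection{Optimality of Tier Menus}

We begin with necessity. Say that \emph{restricting access is profitable} if some mechanism earns more than the supremum of revenue over tier menus.

\begin{prop}\label{pr:nec}
\begin{enumerate}
\item Suppose $m$ is not a finite concave function on $(0,\vh)$, and let $\varepsilon>0$. With one bad, there is a smooth nuisance density $g$ on some interval $[0,\dhi]$, with $\max g\le(1+\varepsilon)\min g$, such that restricting access is profitable for every sufficiently large constant payment $k$.
\item Suppose $m$ is finite but not nonincreasing on $(0,\vh)$. With two bads, restricting access is profitable for some $G$ and $\kappa$.
\end{enumerate}
\end{prop}

\noindent\emph{Proof Sketch.}
When the payment is large and $g$ is nearly flat, the seller wants to offer a free plan. In a tier menu this forces $p(d)\le d$. With partial access, only the \emph{average} cutoff must lie below $d$. A failure of CIH makes it valuable to spread the cutoff beyond that bound. A separating hyperplane converts this gain into a nuisance density. See Appendix~\ref{app:nec}.

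\medskip
Sufficiency rests on the next lemma: no group prefers the tier built for another.

\begin{lemma}\label{lem:key}
Suppose CIH holds. For any mechanism, any $d$ with $p(d)<\vh$, and any $d'$,
\[
p(d')\le\tau(d)+d'\cdot a(d).
\]
\end{lemma}

\noindent\emph{Proof Sketch.}
Suppose the tier built for $d$ would sell $\rho$ times as much to group $d'$ as to group $d$. In the original mechanism, let the member of group $d'$ at upper quantile $\rho z$ imitate the member of group $d$ at upper quantile $z$. Concavity of $m$ implies that these deviations give group $d'$ at least as much surplus as the new tier would. By IC, the group already had that much. See Appendix~\ref{app:key}.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item $F$ satisfies CIH.
\item For every $n$, $\dhi$ and mechanism, some tier menu yields, conditional on each $d$, the same expected utility, the same expected amount of each bad, and a weakly higher expected payment.
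\item Restricting access is not profitable for any $n$, $\dhi$, $G$ and $\kappa$.
\end{enumerate}
Under CIH, every optimal mechanism has $q\in\{0,1\}$ almost surely.
\end{theorem}

\begin{proof}
Assume (i). Give type $(v,d)$ the tier \eqref{eq:tier} if $v\ge p(d)$, and nothing otherwise. By Lemma~\ref{lem:key}, every tier costs group $d$ at least $p(d)$, and its own tier, if it has one, costs exactly $p(d)$. The assignment is therefore IC and IR, and \eqref{eq:ok} gives (ii). Clearly (ii) implies (iii). Proposition~\ref{pr:nec} shows that (iii) implies (i).

Finally, $xh(x)$ is strictly increasing under CIH. By Lemma~\ref{lem:jen}, the payment rises strictly at each $d$ whose cutoff is nondegenerate.
\end{proof}

\begin{cor}\label{cor}
Suppose CIH holds. All optimal mechanisms have the same equivalent price $G$-almost everywhere. If $G$ has $N$ support points, $N$ tiers suffice. If $G$ has a density, the seller's problem is to maximize the strictly concave functional
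\begin{equation}\label{eq:prog}
\int\big[R(S^{-1}(U))+(d-\kappa(d))\cdot\nabla U\big]\,dG
\end{equation}
over the functions $U=S\circ p$ generated by tier menus, and these form a convex set.
\end{cor}

\begin{proof}
An even lottery between two optimal mechanisms is optimal, so it has $q\in\{0,1\}$ almost surely. The two therefore serve the same types. The construction \eqref{eq:tier} needs only one tier per support point.

A lottery between tier menus is a mechanism, so Theorem~\ref{th:main}(ii) gives convexity. Formula \eqref{eq:prog} follows from Lemma~\ref{lem:cut} and \eqref{eq:env}. Strict concavity of $R\circ S^{-1}$ follows from Lemma~\ref{lem:jen}.
\end{proof}

\subsection{One Bad: An Exact Characterization}

For the rest of this section, let $n=1$ and $\kappa\equiv k\ge0$, and let $G$ have a positive, continuously differentiable density $g$ on $[\dlo,\dhi]$. Define
\[
H(x)=xh(x),\qquad \theta(d)=2+(d-k)\frac{g'(d)}{g(d)} .
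\]
The full prices of nonempty tier menus form the set $\mathcal P$ of nonnegative, nondecreasing, concave, $1$-Lipschitz functions on $[0,\dhi]$. The tiers are the tangent lines. Each $p\in\mathcal P$ can be written as
\[
p(d)=p(0)+\int\min\{d,s\}\,\lambda_p(ds)
\]
for a unique probability measure $\lambda_p$ on $[0,\dhi]$, given by $\lambda_p((s,\dhi])=p'(s+)$. Here $p(0)$ is the price of the fully ad-loaded service, and $\lambda_p$ is the distribution of marginal prices for removing ads.

Integrating by parts in \eqref{eq:prog} gives the revenue of a tier menu:
\begin{equation}\label{eq:J}
J(p)=\int_{\dlo}^{\dhi}\big[R(p)-(\theta-1)S(p)\big]g
+(k-\dlo)g(\dlo)S(p(\dlo))+(\dhi-k)g(\dhi)S(p(\dhi)).
\end{equation}
The derivative of the bracket with respect to the price $x$ is $\Fb(x)[\theta(d)-H(x)]$. Accordingly, let $\mu_p$ be the signed measure on $[\dlo,\dhi]$ with density $\Fb(p)[\theta-H(p)]g$ and two atoms:
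\[
-(k-\dlo)g(\dlo)\Fb(p(\dlo))\ \text{ at }\dlo,\qquad
-(\dhi-k)g(\dhi)\Fb(p(\dhi))\ \text{ at }\dhi .
\]
Set $\Gamma_p(s)=\int\min\{z,s\}\,\mu_p(dz)$ for $s\in[0,\dhi]$.

\begin{theorem}\label{th:test}
Suppose CIH holds. An optimal mechanism exists, and its equivalent price is unique on $[\dlo,\dhi]$. A tier menu with full price $p\in\mathcal P$ is optimal among all mechanisms if and only if
\begin{enumerate}
\item $p(\dhi)<\vh$;
\item $\mu_p([\dlo,\dhi])\le0$, with equality if $p(0)>0$;
\item $\lambda_p$ is concentrated on the maximizers of $\Gamma_p$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
Conditions (ii) and (iii) are the first-order conditions for $J$ on $\mathcal P$. They are sufficient because the problem is concave in $S\circ p$. See Appendix~\ref{app:test}.

\medskip
The Good-Only, Ad-Tiered and Single-Bundle Posted Prices correspond to a point mass $\lambda_p$ at $0$, at an interior point, and at $\dhi$. The test applies equally to infinite menus.

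\begin{example}\label{ex:cont}\upshape
Let $v$ be exponential with mean one, let $g$ be proportional to $3+d$ on $[0,3]$, and let $k=3$. Then $H(x)=x$ and $\theta(d)=3-6/(3+d)$. Take $p=\min\{d,\theta(d)\}$, whose two branches meet at $\sqrt3$.

Up to a positive factor, $\mu_p$ consists of an atom $-9$ at zero and the density $(3-d^2)e^{-d}$ on $[0,\sqrt3]$. Its total mass is negative. The function $\Gamma_p$ is maximal on $[\sqrt3,3]$, which carries $\lambda_p$. The optimal menu therefore has a free plan with full ads and a continuum of paid plans. Load $a\in[1/6,\,2-\sqrt3]$ costs $3+3a-2\sqrt{6a}$.
\end{example}

\subsection{Two Tiers}

Suppose now that $\theta$ is nonincreasing. This holds for every $k\ge0$ when $g$ is proportional to $e^{-cd}$ or to $(1+d)^{-c}$ with $c\ge0$, and in particular when $g$ is uniform.

\begin{theorem}\label{th:two}
Suppose $F$ satisfies MHR and $\theta$ is nonincreasing.
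\begin{enumerate}
\item If $k\le\dlo$, a single ad-free tier is optimal.
\item If $\dlo<k<\dhi$, a menu with one ad-free tier and one ad-supported tier is optimal. Both are bought with positive probability, and the ad-supported tier is free or carries the full ad load.
\item If $k\ge\dhi$ and CIH holds, a menu with at most two tiers is optimal. If also $g$ is nonincreasing, $\dlo=0$ and $\dhi<\vh$, a single free tier with full ads is optimal for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
Under MHR the equivalent price need not be concave, but it still obeys the slope bounds implied by \eqref{eq:ok}. Along any such function, $\theta-H$ changes sign at most once. It is then best to rise as steeply as possible and afterwards stay flat. This shape is concave, so it can be implemented. See Appendix~\ref{app:two}.

\medskip
Part (ii) does not require CIH. It covers half-normal values, for example, and uniform values on any interval of nonnegative numbers.

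\begin{example}\upshape
Let $v$ and $d$ be uniform on $[0,1]$, and let $k\le1$. Take $p=\min\{d,P\}$ with $P=(1+k)/3$. The density of $\mu_p$ is $2-3p$, and $\Gamma_p$ is maximized at $P$. The total mass is $2P-\frac32P^2-k$. Hence a free plan with full ads, together with an ad-free plan at price $(1+k)/3$, is optimal exactly when $k\ge\sqrt7-2$.
\end{example}

\subsection{Economic Interpretation}

Partial access makes a group face several prices for successive portions of the service. Under MHR, a single price delivers the same surplus with a larger audience and a larger payment. The larger audience can absorb the same volume of ads. Dispersed prices can therefore be useful only for keeping groups apart, and CIH says that they are not needed for that either.

The number of tiers depends on the nuisance distribution. Away from the endpoints, and ignoring self-selection, the seller would set the demand elasticity $H$ of group $d$ equal to $\theta(d)$. If $\theta$ is nonincreasing, she would like to charge ad-averse users a weakly lower full price. Self-selection permits only a weakly higher one, and under the hypotheses of Theorem~\ref{th:two} the groups pool into at most two plans. If $\theta$ increases, graded ad loads can implement the desired prices, as in Example~\ref{ex:cont}.

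\section{Discussion}\label{sec:disc}

\subsection{The CIH Assumption}

CIH holds for $\Fb(v)=(1-v/\vh)^c$ with $c>0$, for exponential values, and for exponential values truncated above. It fails if $\vl>0$ or $f(0+)=0$. It also fails for the standard half-normal distribution, where $m''(0+)=m(0+)>0$. So a log-concave density does not rule out profitable access restrictions.

Under MHR, however, their benefit is bounded independently of $n$, $G$ and $\kappa$. Given a mechanism, offer group $d$ the load $B(d)$ at price $T(d)+\E[(1-q)v\mid d]$. Its full price is $\E v-U(d)$, and by \eqref{eq:env} no other group's tier is cheaper. Every type with $v\ge\E v$ subscribes. Convexity of $-\log\Fb$ gives $-\log\Fb(\E v)\le\E[-\log\Fb(v)]=1$. This tier menu thus earns at least $1/e$ of the original revenue.

\subsection{Weakening Independence}

The construction also covers some markets in which ad-averse users tend to value the service more.

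\begin{prop}\label{pr:corr}
Let $v=(1+\sigma\cdot d)z$, where $\sigma\in\mathbb R^n_+$ and $z\sim F$ is independent of $d$. Suppose $F$ satisfies CIH and $(1-\sigma_jx)h(x)$ is nondecreasing for each $j$. Then restricting access is not profitable for any $G$ and $\kappa$.
\end{prop}

For example, $v$ may be conditionally uniform on $[0,1+\sigma\cdot d]$ with $\sigma\in[0,1]^n$.

\subsection{Add-Ons, Costs and Random Participation}\label{sec:rs}

The attributes need not be bads. Let versions of the good form a compact convex set $A\subset\mathbb R^n$ containing $0$. Type $(v,y)$ values version $a$ at $v+y\cdot a$, where $y$ is bounded and independent of $v$. Version $a$ costs $C(a)$, where $C$ is continuous and convex. Transfers are unrestricted.

\begin{prop}\label{pr:rs}
Suppose CIH holds, $C(0)\le\vh$, and $C(a)\ge y\cdot a$ for all $a$ and $y$. Then every random mechanism earns at most the profit of some price list for versions.
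\end{prop}

The last hypothesis says that there are no gains from trade at $v=0$. \citet{RS} study price schedules when buyers have a taste $y$ for quality and an outside option $x$. Take quality $a\in[0,\overline a]$ with cost $a^2/2$, and let $x$ be independent of $y$ and uniform on $[0,\overline x]$, with $\overline x\ge\sup y^2/2$. Suppose the outside option is forgone when the buyer is served. Put $v=\overline x-x$ and $C(a)=\overline x+a^2/2$, adding $\overline x$ to the price of service. Proposition~\ref{pr:rs} then shows that lotteries over service cannot improve on price schedules, whatever the distribution of $y$.

\subsection{Scope and Limitations}

Theorems~\ref{th:main}--\ref{th:two} use \eqref{eq:feas}. They do not cover a seller who pays users or shows ads without the service, both of which \citet{Par} allows. Proposition~\ref{pr:nec} shows that profitable restrictions exist, without showing that their gains are large. We do not know whether its second part holds with one bad. With several bads, we obtain the form of the optimum and a concave program, but no formula for the prices.

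\section{Conclusion}\label{sec:conc}

With independent ad aversion, nonnegative prices and ads tied to the service, one property of the value distribution decides whether ads are always a sufficient screening instrument. When it holds, access restrictions can be removed without changing any nuisance group's average surplus or ad exposure, and without lowering revenue. With one bad, a constant payment and a smooth positive nuisance density, the optimal menu is then identified by a one-dimensional test.

\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proof of Proposition~\ref{pr:nec}}\label{app:nec}

Call $\Psi$ \emph{$S$-concave} if $\Psi\circ S^{-1}$ is concave on $(0,S(0))$. Both parts use the following three observations.

\medskip\noindent{\bf A gap between maximizers.}
Let $\Psi:[0,\vh)\to\mathbb R_+$ be upper semicontinuous and not $S$-concave. Then there are $\beta\in\mathbb R$ and $0\le x_L<x_H<\vh$ such that
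\begin{equation}\label{eq:gap}
x_L\text{ and }x_H\text{ maximize }\Psi-\beta S\text{ on }[0,x_H],\text{ and no point of }(x_L,x_H)\text{ does.}
\end{equation}
Indeed, take a compact interval $[0,c]$ on which concavity fails. Choose an interior point $x^*$ at which the concave envelope of $\Psi$, as a function of $S$, exceeds $\Psi$. Let $\beta$ be a supporting slope of the envelope there. By upper semicontinuity, the envelope at $x^*$ is attained by mixing two points on opposite sides of $x^*$. Both maximize $\Psi-\beta S$ on $[0,c]$. The set of maximizers is closed and omits $x^*$, so we may take its nearest point on each side.

\medskip\noindent{\bf A mechanism with partial access.}
Take positive weights $w_L+w_H=1$ and lines $\ell_i(d)=t_i+a_id$ with $t_i,a_i\ge0$, for $i=L,H$. Let $\overline\ell(d)=\overline t+\overline ad$ be their weighted average. If $a_L,\overline a\le1$, the outcomes
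\begin{equation}\label{eq:menu}
(0,0,0),\qquad(1,1,0),\qquad w_L\,(1,a_L,t_L),\qquad(1,\overline a,\overline t)
\end{equation}
are feasible. Let $U^*$ be the conditional surplus when the buyer chooses among them. Then $U^*(0)=S(0)$. If $a_L>0$, then $U^*(d)\to0$ as $d\to\infty$. Wherever $\ell_L(d)<\ell_H(d)$ and $\overline\ell(d)<d$, the second outcome is dominated and utility equals $\sum_iw_i(v-\ell_i(d))_+$. At such $d$, the cutoff is $\ell_i(d)$ with probability $w_i$.

\medskip\noindent{\bf Ad volume.}
Let $\omega$ be smooth with compact support in $(0,\dhi)$, let $M>\|\omega\|_1$, and put $g(d)=M+\int_0^d\omega$. Then $0<g<2M$, and $\max g/\min g\to1$ as $M\to\infty$. We use $g$ as an unnormalized density. By \eqref{eq:env}, every mechanism satisfies
\begin{equation}\label{eq:vol}
\int_0^{\dhi}Bg=MU(0)-g(\dhi)U(\dhi)+\int\omega U .
\end{equation}
Expected buyer payments lie in $[0,\E v]$. It therefore suffices to beat all tier menus in third-party revenue by a fixed margin, and then to scale up $\kappa$.

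\medskip\noindent{\bf Part (i).}
\emph{Step 1: choosing the mechanism.} For $K>0$ let
\[
\Psi_K(x)=\max_{0\le\alpha\le Kx}\big\{2\alpha\Fb(x)-\alpha^2f(x)\big\}.
\]
This is upper semicontinuous, because $f$ is lower semicontinuous. For $x>0$ it increases to $\Theta(x)=\Fb(x)m(x)$ as $K\to\infty$.

Suppose every $\Psi_K$ were $S$-concave. The limit $\Theta$ is nonnegative and is finite on $(\vl,\vh)$, so it would be finite and $S$-concave on all of $(0,\vh)$. Then $m$ would be finite and locally Lipschitz, with $d\Theta/dS=1-m'$ almost everywhere. Since $S$ decreases, $m'$ would be nonincreasing, contrary to the hypothesis. Fix $K$ for which $\Psi_K$ is not $S$-concave, and apply \eqref{eq:gap}. Let $\gamma$ be the maximum there, and let $\alpha_i$ attain $\Psi_K(x_i)$.

Choose $d_0\in(x_L,x_H)$ and weights with $\sum_iw_ix_i<d_0$. Set $a_i=\alpha_i/(Kd_0)$ and $t_i=x_i-a_id_0$. As $a_i\le x_i/d_0$, we have $t_i\ge0$ and $a_L,\overline a<1$. Thus \eqref{eq:menu} is feasible, and near $d_0$,
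\begin{equation}\label{eq:loc}
U^*(d)=\sum_iw_iS\big(x_i+a_i(d-d_0)\big).
\end{equation}

\emph{Step 2: tier menus with a free plan cannot reproduce $U^*$.} Let $\mathcal P_0$ be the compact set of nondecreasing, concave, $1$-Lipschitz functions on $[0,d_0]$ that vanish at zero. Suppose that $U^*=\int S\circ p\;\pi(dp)$ on $[0,d_0]$ for some probability measure $\pi$ on $\mathcal P_0$.

For $p\in\mathcal P_0$ write $x=p(d_0)$ and $a=p'(d_0-)$. Then $x\le d_0$ and $0\le a\le x/d_0$. Comparing values and left derivatives at $d_0$ in \eqref{eq:loc} gives
\begin{equation}\label{eq:mom}
\sum_iw_iS(x_i)=\int S(x)\,d\pi,\qquad \sum_iw_ia_i\Fb(x_i)=\int a\Fb(x)\,d\pi .
\end{equation}
Concavity gives $p(d_0-r)\le x-ar$. Since $f$ is left-continuous, as $r\downarrow0$,
\[
S(p(d_0-r))-S(x)-ra\Fb(x)\ \ge\ S(x-ar)-S(x)-ra\Fb(x)=\tfrac12r^2a^2f(x)+o(r^2).
\]
The middle expression is nonnegative, and the same expansion applies to each term of \eqref{eq:loc}. Fatou's lemma therefore yields $\sum_iw_ia_i^2f(x_i)\ge\int a^2f(x)\,d\pi$. Put $\alpha=Kd_0a\le Kx$. Together with \eqref{eq:mom}, we obtain
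\begin{align*}
\gamma&=\sum_iw_i\big[2\alpha_i\Fb(x_i)-\alpha_i^2f(x_i)-\beta S(x_i)\big]\\
&\le\int\big[2\alpha\Fb(x)-\alpha^2f(x)-\beta S(x)\big]d\pi\le\int\big[\Psi_K(x)-\beta S(x)\big]d\pi .
\end{align*}
Since $x\le d_0<x_H$, \eqref{eq:gap} forces $x\le x_L$ almost surely. Hence $\int S(x)\,d\pi\ge S(x_L)>\sum_iw_iS(x_i)$, contradicting \eqref{eq:mom}.

\emph{Step 3: separation.} The averages $\int S\circ p\;\pi(dp)$ form a compact convex subset of $L^2[0,d_0]$, which omits $U^*$. Smooth compactly supported functions are dense in that space. So there is such a function $\omega$ on $(0,d_0)$, and a $\delta>0$, with
\[
\int\omega U^*>\max_{p\in\mathcal P_0}\int\omega S(p)+2\delta .
\]
Increase $a_L$ slightly, keeping $t_L$ fixed. This preserves feasibility and the inequality, and ensures $U^*(d)\to0$. Choose $M$ large enough that $\max g\le(1+\varepsilon)\min g$. Then choose $\dhi>d_0$ with $2MU^*(\dhi)<\delta$. By \eqref{eq:vol}, our mechanism has ad volume at least $MS(0)+\int\omega U^*-\delta$.

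Now take a nonempty tier menu with full price $p$. The restriction of $p-p(0)$ belongs to $\mathcal P_0$. Since $S$ is nonincreasing and convex,
\[
0\le S(p-p(0))-S(p)\le S(0)-S(p(0)).
\]
By \eqref{eq:vol}, this menu has ad volume at most
\[
MS(p(0))+\|\omega\|_1\big[S(0)-S(p(0))\big]+\int\omega S(p-p(0))\le MS(0)+\int\omega U^*-2\delta .
\]
This proves (i).

\medskip\noindent{\bf Part (ii).}
Since $d\Fb/dS=h$, the function $\Fb$ is not $S$-concave. Apply \eqref{eq:gap} to it. Choose $x_L<c_1<c_2<c_3<x_H$ and weights with $\sum_iw_ix_i<c_1$. For $\beta'$ slightly above $\beta$, the function $\chi=\Fb-\beta'S$ satisfies
\begin{equation}\label{eq:chi}
\sum_iw_i\chi(x_i)>\chi^*:=\max_{[0,c_3]}\chi .
\end{equation}
To see this, pick $x'\in(x_L,c_3)$ with $S(x')>\sum_iw_iS(x_i)$. On $[0,x']$, raising $\beta$ lowers $\Fb-\beta S$ by more than it lowers the weighted sum. On $[x',c_3]$, the function $\Fb-\beta S$ is bounded away from its maximum.

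Let $\phi$ be a smooth probability density supported on $[c_1,c_2]$, and take $\omega=-\beta'\phi$. Let the first nuisance cost $d$ have density proportional to $g$, let the second be zero, and set $\kappa=k\,(1,\phi/g)$. By \eqref{eq:vol}, third-party revenue is proportional to
\begin{equation}\label{eq:vol2}
MU(0)-g(\dhi)U(\dhi)+\int\phi\,(B_2-\beta'U).
\end{equation}

For a tier menu, $B_2\le\Fb(p)$, so \eqref{eq:vol2} is at most $MS(p(0))+\int\phi\,\chi(p)$. If $p(0)\le c_3-c_2$, then $p\le c_3$ on the support of $\phi$, and this is at most $MS(0)+\chi^*$. Otherwise it is at most $MS(c_3-c_2)+\sup\chi$, which obeys the same bound when $M$ is large.

Use \eqref{eq:menu} with $\ell_i(d)=x_i+rd$ for small $r>0$, and attach $b_2=q$ to each outcome. On $[c_1,c_2]$ we have $B_2-\beta'U^*=\sum_iw_i\chi(x_i+rd)$. By \eqref{eq:chi}, this exceeds $\chi^*$ by a fixed margin. For large $\dhi$, the value of \eqref{eq:vol2} therefore exceeds $MS(0)+\chi^*$. Taking $k$ large proves (ii). \hfill$\blacksquare$

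\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $p_0=p(d)$ and $p_1=\tau(d)+d'\cdot a(d)$. By \eqref{eq:tier} and \eqref{eq:ok}, $p_1\ge0$ and
\begin{equation}\label{eq:shift}
(d'-d)\cdot B(d)=\Fb(p_0)(p_1-p_0).
\end{equation}
We must show that $U(d')\ge S(p_1)$. This follows from IR if $p_1\ge\vh$, so assume $p_1<\vh$.

\medskip\noindent{\bf Matching quantiles.}
Concavity implies $m(0+)<\infty$. For this proof, extend $m$ by $m(v)=m(0+)$ for $v\le0$. The extension is concave because $m$ is nonincreasing. Extend $\Fb(v)=\exp(-\int_0^v1/m)$ and $f=\Fb/m$ accordingly. Then $\Fb$ is a continuously differentiable decreasing bijection from $(-\infty,\vh)$ onto $(0,\infty)$. Define
\[
\rho=\frac{\Fb(p_1)}{\Fb(p_0)},\qquad Q(y)=\Fb^{-1}\big(\rho\Fb(y)\big)\quad\text{for }y\in[0,\vh).
\]
We have
\[
Q(p_0)=p_1,\qquad f(Q(y))Q'(y)=\rho f(y),\qquad Q'(y)=\frac{m(Q(y))}{m(y)} .
\]
Moreover $|Q(y)-y|\le m(0)|\log\rho|$, so the integrals below converge. The function $\psi(y)=(Q(y)-y)/m(y)$ is locally Lipschitz. Almost everywhere,
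\begin{equation}\label{eq:psi}
\psi'(y)=\frac{m(Q(y))-m(y)-m'(y)(Q(y)-y)}{m(y)^2}\le0,
\end{equation}
by concavity of $m$.

\medskip\noindent{\bf Averaging the deviations.}
Let
\[
W(y)=Q(y)\,q(y,d)-d'\cdot b(y,d)-t(y,d).
\]
If $Q(y)\ge0$, this is the payoff of type $(Q(y),d')$ from reporting $(y,d)$, so $W(y)\le u(Q(y),d')$. If $Q(y)<0$, then $W(y)\le0$ by \eqref{eq:feas}. Set $u(v,d')=0$ for $v<0$. The substitution $v=Q(y)$ and IR give
\begin{equation}\label{eq:dev}
\rho\int_0^{\vh}W(y)f(y)\,dy\le\int_{Q(0)}^{\vh}u(v,d')f(v)\,dv\le U(d').
\end{equation}

Next,
\[
W(y)=u(y,d)+(Q(y)-y)\,q(y,d)-(d'-d)\cdot b(y,d).
\]
Let $\xi$ be the cutoff of group $d$, and put $\Phi(x)=\int_x^{\vh}(Q(y)-y)f(y)\,dy=\int_x^{\vh}\psi\Fb$. Lemma~\ref{lem:cut} and \eqref{eq:shift} imply
\[
\int_0^{\vh}Wf=S(p_0)+\E\Phi(\xi)-\Fb(p_0)(p_1-p_0).
\]
By \eqref{eq:psi}, Lemma~\ref{lem:jen} applies to $-\Phi$, so $\E\Phi(\xi)\ge\Phi(p_0)$. Therefore
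\begin{align*}
\int_0^{\vh}Wf&\ge\int_{p_0}^{\vh}\big[(y-p_0)+(Q(y)-y)-(p_1-p_0)\big]f(y)\,dy\\
&=\int_{p_0}^{\vh}(Q(y)-p_1)f(y)\,dy=\frac{S(p_1)}{\rho}.
\end{align*}
Combining this with \eqref{eq:dev} proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:test}}\label{app:test}

\noindent{\bf Existence and uniqueness.}
By Theorem~\ref{th:main} it suffices to maximize $J$ over $\mathcal P$. The functional $J$ is continuous in the uniform norm, has a positive supremum, and tends to zero uniformly as $p(0)\to\infty$. A maximizer exists by the Arzel\`a--Ascoli theorem. Uniqueness follows from Corollary~\ref{cor} and continuity.

\medskip\noindent{\bf Necessity of (i).}
Suppose $p$ is optimal and $p(\dhi)\ge\vh$. Then $\vh<\infty$, and we may replace $p$ by $\min\{p,\vh\}$. Revenue is positive, so $p(\dlo)<\vh$. Since $h$ is nondecreasing and $\int_0^{\vh}h=\infty$, there is $c\in(p(\dlo),\vh)$ with $H(c)>\max\theta$.

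Consider $(1-\varepsilon)p+\varepsilon\min\{p,c\}\in\mathcal P$. The integrand in \eqref{eq:J} rises weakly everywhere. It rises by at least a constant times $\varepsilon$ on a compact interval where $c<p<\vh$. The term at $\dlo$ is unchanged. The term at $\dhi$ changes by a multiple of $S(\vh-\varepsilon(\vh-c))=o(\varepsilon)$. This contradicts optimality.

\medskip\noindent{\bf First-order conditions.}
Assume (i). Under CIH, $R$ and $S$ are continuously differentiable on $[0,\vh)$. Hence, for $\hat p\in\mathcal P$,
\begin{equation}\label{eq:diff}
J(\hat p)-J(p)=\int(\hat p-p)\,d\mu_p+o(\|\hat p-p\|_\infty).
\end{equation}
Also,
\[
\int\hat p\,d\mu_p=\hat p(0)\,\mu_p([\dlo,\dhi])+\int\Gamma_p\,d\lambda_{\hat p},
\]
where $\hat p(0)\ge0$ and $\lambda_{\hat p}$ can be chosen freely. Thus (ii) and (iii) hold exactly when $\int(\hat p-p)\,d\mu_p\le0$ for all $\hat p\in\mathcal P$. As $\mathcal P$ is convex, \eqref{eq:diff} shows that they are necessary.

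\medskip\noindent{\bf Sufficiency.}
Assume (i)--(iii), and take $\hat p\in\mathcal P$. For $\varepsilon\le1/2$ let
\[
p_\varepsilon=S^{-1}\big((1-\varepsilon)S(p)+\varepsilon S(\hat p)\big).
\]
This is the equivalent price of a lottery between the two menus, and it is below $\vh$. By Lemma~\ref{lem:key} it is the full price of the tiers \eqref{eq:tier}, so $p_\varepsilon\in\mathcal P$. Since $S^{-1}$ is Lipschitz on $[S(p(\dhi))/2,S(0)]$, we have $\|p_\varepsilon-p\|_\infty=O(\varepsilon)$. Concavity of \eqref{eq:prog} and \eqref{eq:diff} give
\[
\varepsilon\,[J(\hat p)-J(p)]\le J(p_\varepsilon)-J(p)\le o(\varepsilon).
\]
Hence $J(\hat p)\le J(p)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:two}}\label{app:two}

\noindent{\bf Part (i).}
By Lemma~\ref{lem:cut}, revenue from group $d$ is $\E R(\xi)+(k-d)B(d)$. When $k\le\dlo$ this is at most $\max R$, which an ad-free tier attains.

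\medskip\noindent{\bf Part (ii): reduction to two tiers.}
Take a mechanism with positive revenue, and let $p$ be its equivalent price. It is finite, since $U>0$ everywhere if $\vh=\infty$. Under MHR, $\E R(\xi)\le R(p(d))$, so revenue is at most $J(p)$.

The function $p$ is continuous and nondecreasing. Where $p<\vh$ it is locally Lipschitz, with $p'=a(d)$ almost everywhere. By \eqref{eq:ok}, $p'\le1$ and $d\,p'(d)\le p(d)$. Hence $p$ is $1$-Lipschitz and $p(d)/d$ is nonincreasing. It follows that $p\le\ell$ on $[\dlo,\dhi]$, where
\[
\ell(d)=\begin{cases}p(\dlo)+d-\dlo&\text{if }p(\dlo)\ge\dlo,\\ p(\dlo)\,d/\dlo&\text{otherwise.}\end{cases}
\]
This line is the full price of a tier that carries full ads or is free.

Put $H(\vh)=\infty$. The function $\theta(d)-H(p(d))$ is nonincreasing on $[\dlo,\dhi]$. Let $s$ be the supremum of the set where it is nonnegative, with $s=\dlo$ if that set is empty. Let $P=p(s)$.

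If $d<s$ and $x<P$, continuity gives $d'\in(d,s)$ with $p(d')>x$. Then $H(x)\le H(p(d'))\le\theta(d')\le\theta(d)$. Symmetrically, $H(x)\ge\theta(d)$ if $d>s$ and $x>P$. So the integrand of \eqref{eq:J} weakly increases when $p(d)$ is moved toward $P$, on either side of $s$.

Let $\tilde p=\min\{\ell,P\}$. At each $d$, it lies between $p(d)$ and $P$. It agrees with $p$ at $\dlo$ and is weakly lower at $\dhi$. Since $k<\dhi$, we obtain $J(\tilde p)\ge J(p)$. Functions of this form have two parameters, $p(\dlo)$ and $P\in[p(\dlo),p(\dlo)+\dhi]$. On this family $J$ is continuous and tends to zero as $p(\dlo)\to\infty$. It therefore attains a maximum, which is optimal among all mechanisms.

\medskip\noindent{\bf Part (ii): both tiers sell.}
It suffices to improve on any single tier $(1,a,t)$ with positive revenue. New subscribers never reduce revenue.

If $a=0$, add the tier $(1,\varepsilon,t-\varepsilon r)$ with $\dlo<r<k$ and small $\varepsilon>0$. A positive mass switches, and each switcher yields $\varepsilon(k-r)$ more.

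If $a>0$ and $t+ak<\vh$, add an ad-free tier at a price $t+ar<\vh$ with $k<r<\dhi$. A positive mass switches, and each switcher yields $a(r-k)$ more.

If $a>0$ and $t+ak\ge\vh$, all types with $d>k$ are excluded. Add an ad-free tier at price $\vh-\varepsilon$. These types bring in $(\vh-\varepsilon)\Fb(\vh-\varepsilon)(1-G(k))$. Switchers satisfy $\vh-\varepsilon\le t+ad\le v$, so their mass is $O(\varepsilon)\Fb(\vh-\varepsilon)$. The loss on each is bounded, and the net effect is positive for small $\varepsilon$.

\medskip\noindent{\bf Part (iii).}
Take an optimal $p\in\mathcal P$, and define $\ell$, $s$ and $P$ as above. Let $L$ be the line through $(s,P)$ and $(\dhi,p(\dhi))$, with $L\equiv P$ if $s=\dhi$. By concavity, $p\le L\le P$ on $[0,s]$ and $P\le L\le p$ on $[s,\dhi]$. In particular, $L$ is the full price of a feasible tier. On $[\dlo,\dhi]$, the function $\min\{\ell,L\}$ lies between $p$ and $P$ and agrees with $p$ at both endpoints. It is therefore optimal too.

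For the last claim, apply Theorem~\ref{th:test} to $p(d)=d$. Write $\mu_p=\mu^0+k\nu$, where $\mu^0$ does not depend on $k$. The measure $\nu$ has density $-g'\Fb\ge0$, an atom $g(\dhi)\Fb(\dhi)>0$ at $\dhi$, and an atom $-g(0)$ at zero. Its total mass is $-\int_0^{\dhi}gf<0$. For large $k$, the total mass of $\mu_p$ is negative and $\Gamma_p'(s)=\mu_p((s,\dhi])>0$ on $(0,\dhi)$. Since $\lambda_p$ is the point mass at $\dhi$, all three conditions hold. \hfill$\blacksquare$

\subsection{Proofs for the Extensions}

\noindent{\bf Proposition~\ref{pr:corr}.}
Divide the utility of group $d$ by $1+\sigma\cdot d$. It becomes $zq-c_d(b,t)$, where
\[
c_d(b,t)=\frac{t+d\cdot b}{1+\sigma\cdot d}
\]
is linear, and nonnegative on feasible outcomes. Define $\xi$ and $p=p(d)$ using this normalized utility. As in Lemma~\ref{lem:cut}, $c_d(B,T)=\E R(\xi)$. For $p<\vh$, put
\[
\Delta=R(p)-\E R(\xi)\ge0,\qquad a=\frac{B+\Delta\sigma}{\Fb(p)},\qquad \tau=\frac{T+\Delta}{\Fb(p)} .
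\]
Lemma~\ref{lem:jen} applies to $\Fb-\sigma_jR$, whose $\psi$ is $(1-\sigma_jx)h(x)+\sigma_j$. It gives $\E\Fb(\xi)+\sigma_j\Delta\le\Fb(p)$, so $a\in[0,1]^n$.

Since $c_{d'}(\sigma,1)=1$ for every $d'$, we have $c_d(a,\tau)=p$ and
\[
c_{d'}(B,T)-c_d(B,T)=\Fb(p)\,[c_{d'}(a,\tau)-p].
\]
This replaces \eqref{eq:shift}. The proof of Lemma~\ref{lem:key} now applies with $p_1=c_{d'}(a,\tau)$ and $W=Qq-c_{d'}(b,t)$. The new tiers are thus incentive compatible. They weakly raise each group's payment and its exposure to every bad. \hfill$\blacksquare$

\medskip\noindent{\bf Proposition~\ref{pr:rs}.}
Replace each lottery over versions by its mean conditional on service, which weakly lowers cost. An outcome then consists of a service probability $q$, a version $a$ and a payment $t$. Delete the outcomes with $t<qC(a)$, and let the affected types choose from the closure of the remaining menu and the outside option. Profit weakly rises. Now no outcome gives positive utility to a type with $v\le0$.

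Put $d=-y$ and $b=qa$. Lemma~\ref{lem:cut} holds as before. Define $a(d)$ and $\tau(d)$ by \eqref{eq:tier}, and write $p=p(d)$ and $c=C(0)\ge0$. Since $\E\Fb(\xi)\le\Fb(p)$, the point $a(d)$ is a convex combination of $0$ and the versions assigned to group $d$. Hence $a(d)\in A$, and
\[
\Fb(p)\,C(a(d))\le\E[qC(a)\mid d]+c\,[\Fb(p)-\E\Fb(\xi)].
\]
Profit from group $d$ therefore rises by at least $\Phi(p)-\E\Phi(\xi)$, where $\Phi(x)=(x-c)\Fb(x)$. The associated $\psi$ is $(x-c)/m(x)-1$. Its derivative has the sign of $m(x)+(c-x)m'(x)$, which is nonnegative because $m$ is concave and positive and $0\le c\le\vh$. By Lemma~\ref{lem:jen}, profit weakly rises.

In particular $\tau(d)\ge C(a(d))$, so $\tau(d)+d'\cdot a(d)\ge0$ for every $d'$. The proof of Lemma~\ref{lem:key} used \eqref{eq:feas} only through Lemma~\ref{lem:cut}, this inequality, and the bound $W\le0$ at negative values. All three hold here. Each group thus prefers its own version, and the pairs $(a(d),\tau(d))$ form the required price list. \hfill$\blacksquare$

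\end{document}
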